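# A Short Proof of Weak and Strong Convergence for Equilibrium Problems and Pointwise Convergent Strict Pseudocontractions in Hilbert Space

Claude

*Autonomous unpublished manuscript*

Chen, Shen, and Cui studied two iterations for a monotone equilibrium problem together with a convergent sequence of strict pseudocontractions. We derive their weak and strong convergence theorems from one elementary lemma, without their two summability assumptions. The strong theorem is proved for nested sets, as their own proof requires. An example shows that it fails with the definition of the sets as printed.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. For $0\le\kappa<1$, a mapping $T:C\to C$ is a $\kappa$-strict pseudocontraction when

$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C. \tag{1.1}$$

Its fixed point set is $F(T)$. The arrows $\to$ and $\rightharpoonup$ indicate strong and weak convergence. The equilibrium points of a bifunction $f:C\times C\to\mathbb R$ form the set

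$$\mathrm{EP}(f)=\{z\in C: f(z,y)\ge0\ \ \forall y\in C\}; \tag{1.2}$$

see [1, 2]. Building on Marino and Xu [3], Ceng et al. [4] approximated points of $F(T)\cap\mathrm{EP}(f)$ for one strict pseudocontraction. Chen, Shen, and Cui [5, Theorems 3.1 and 4.1] treated a sequence $\{T_n\}$ with limit $T$. Among their hypotheses are

$$\sum_n\sup_{x\in B}\|T_{n+1}x-T_nx\|<\infty\ \text{ for bounded }B\subset C,\qquad\sum_n|r_{n+1}-r_n|<\infty, \tag{1.3}$$

where the $r_n$ are the resolvent parameters.

Results of this type can also be obtained from abstract convergence theorems, such as those of Bauschke and Combettes [6] and Chancelier [7, 8]. One must then still verify that weak cluster points are solutions. The usual verification transfers residuals from $T_n$ to $T$, applies a demiclosedness principle to $T$, and passes to the limit in $f$.

In this paper, we prove both theorems under the hypotheses of [5] with (1.3) deleted, correcting a misprint in the second iteration (see Example 4.2). The point is that both iterations repeat the same step, and this step is governed by two monotonicity inequalities. Tested at a solution, they show that the distance to it does not increase. Tested at a weak cluster point, they show in one line each that this point is a solution. Consequently, the convergence argument needs

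- no uniform convergence lemma, no estimate of $\|x_n-Tx_n\|$, and no demiclosedness theorem for $T$;
- no passage to the limit in $f$ and no maximal monotonicity theorem;
- no preliminary proof that the solution set is closed and convex, and no lemma upgrading weak convergence to strong convergence.

Only textbook facts are assumed. Even the existence of the resolvent, which [5] quotes, is proved below.

The ingredients have earlier sources, and our contribution is the shorter argument that combines them. Inequality (2.2) goes back to Browder and Petryshyn [9]. Testing a point against its own resolvent is the easy half of Minty's theorem [10]. Atenas et al. [11, Theorem 3.9] showed, using Opial's property, that pointwise convergence suffices for demiclosedness of varying nonexpansive mappings. The last step in the proof of Theorem 3.1 is Opial's argument [12]. The nested sets of Theorem 4.1 are due to Takahashi, Takeuchi, and Kubota [13]. Proving convergence of the projections before identifying their limit follows Kimura and Takahashi [14].

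## 2. Preliminaries

The conditions on $f$ are those of [5]. For all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\to0^+}f(x+t(z-x),y)\le f(x,y)$;

(A4) the function $f(x,\cdot)$ is lower semicontinuous and convex.

The remaining data are subject to the following conditions:

(B1) the mappings $T_n:C\to C$ are $\kappa$-strict pseudocontractions for a common $\kappa\in[0,1)$, and $T_nx\to Tx$ for each $x\in C$;

(B2) $F(T)=\bigcap_nF(T_n)$, and $S:=F(T)\cap\mathrm{EP}(f)$ is nonempty;

(B3) $\kappa+\delta\le\alpha_n\le1-\delta$ for a fixed $\delta>0$, each $r_n$ is positive, and $\liminf_n r_n>0$.

These hold in [5], where $T_n$ is $\kappa_n$-strict and $\kappa=\max_n\kappa_n$.

We write $P_Dx$ for the unique point of $D$ nearest to $x$. It exists whenever $D$ is nonempty, closed, and convex, and then

$$\|q-P_Dx\|^2\le\|q-x\|^2-\|P_Dx-x\|^2,\quad\forall q\in D. \tag{2.1}$$

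Put $A_n=I-T_n$. Expanding the left side of (1.1) gives the first of our two inequalities:

$$(1-\kappa)\|A_nx-A_ny\|^2\le2\langle A_nx-A_ny,\,x-y\rangle,\quad\forall x,y\in C. \tag{2.2}$$

The second comes with the classical fact [1, 2] that makes the iterations well defined. For completeness we include a proof. It uses Minty's segment argument and finite-dimensional separation, in the spirit of the elementary KKM theory of Granas and Lassonde (see also [15]).

**Lemma 2.1.** *Let $f$ satisfy (A1)–(A4). For $x\in H$ and $r>0$, exactly one point $z=J_rx\in C$ satisfies*

$$f(z,y)+\frac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C. \tag{2.3}$$

*If $z=J_rx$ and $z'=J_sx'$, then*

$$\Big\langle\frac{x-z}{r}-\frac{x'-z'}{s},\,z-z'\Big\rangle\ge0. \tag{2.4}$$

*Proof.* Test the inequality for $z$ at $z'$, test the one for $z'$ at $z$, and add. By (A2) this gives (2.4), which implies uniqueness.

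For existence, put

$$g(y,z)=2rf(y,z)+\|z-x\|^2-\|y-x\|^2,\qquad K_y=\{z\in C:g(y,z)\le0\}.$$

By (A4), $K_y$ is closed and convex. It is bounded because $f(y,\cdot)$ has a continuous affine minorant, so it is weakly compact.

Given $y_1,\dots,y_m\in C$, let $G=(g(y_i,y_j))$ and let $\Delta$ be the simplex of probability vectors in $\mathbb R^m$. If $G\Delta$ missed $(-\infty,0]^m$, strict separation would give $\mu\in\Delta$ with $\mu^{\mathsf T}G\lambda>0$ for all $\lambda\in\Delta$. But $\mu^{\mathsf T}G\mu\le0$ by (A2). Hence $G\lambda\le0$ for some $\lambda\in\Delta$, and $\sum_j\lambda_jy_j\in\bigcap_iK_{y_i}$ by convexity. Compactness now gives a point $z\in\bigcap_{y\in C}K_y$.

For $y\in C$ and $0<t<1$, let $y_t=z+t(y-z)$. By (A1), (A4), and $z\in K_{y_t}$,

$$0\le tf(y_t,y)+(1-t)f(y_t,z)\le tf(y_t,y)+\frac{1-t}{2r}\big(\|y_t-x\|^2-\|z-x\|^2\big).$$

Divide by $t$, let $t\to0^+$, and use (A3) to obtain (2.3). □

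By the definition (2.3), $J_1p=p$ if and only if $p\in\mathrm{EP}(f)$. The next lemma is the core of both proofs.

**Lemma 2.2.** *Assume (A1)–(A4) and (B1)–(B3). For $u_n\in C$, $s_n>0$, and $p\in S$, put*

$$v_n=\alpha_nu_n+(1-\alpha_n)T_nu_n,\qquad u_n^+=J_{s_n}v_n,\qquad d_n=\|u_n-p\|^2-\|u_n^+-p\|^2.$$

(1) *For each $n$, $\ d_n\ge\delta^2\|A_nu_n\|^2+\|v_n-u_n^+\|^2$.*

(2) *If $d_n\to0$ and $\liminf_ns_n>0$, then every weak cluster point of $\{u_n\}$ lies in $S$.*

*Proof.* Write $a_n=A_nu_n$, $b_n=v_n-u_n^+$, and $\lambda_n=1-\alpha_n$. Thus $v_n=u_n-\lambda_na_n$ and $u_n^+=v_n-b_n$.

(1) Since $A_np=0$ and $J_1p=p$, inequalities (2.2) and (2.4) give $2\langle a_n,u_n-p\rangle\ge(1-\kappa)\|a_n\|^2$ and $\langle b_n,u_n^+-p\rangle\ge0$. Adding and subtracting $\|v_n-p\|^2$ in $d_n$, we get

$$\begin{aligned}
d_n&=2\lambda_n\langle a_n,u_n-p\rangle-\lambda_n^2\|a_n\|^2+2\langle b_n,u_n^+-p\rangle+\|b_n\|^2\\
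&\ge(1-\alpha_n)(\alpha_n-\kappa)\|a_n\|^2+\|b_n\|^2\ \ge\ \delta^2\|a_n\|^2+\|b_n\|^2.
\end{aligned}$$

(2) By (1), the vectors $a_n$, $b_n$, and $b_n/s_n$ tend strongly to $0$. Pass to a subsequence along which $u_n\rightharpoonup w$. Then $w\in C$ and $u_n^+\rightharpoonup w$. Apply (2.2) and (2.4) again, with $w$ in place of $p$:

$$\begin{aligned}
0&\le2\langle a_n-A_nw,\,u_n-w\rangle-(1-\kappa)\|a_n-A_nw\|^2\ \longrightarrow\ -(1-\kappa)\|w-Tw\|^2,\\
0&\le\big\langle b_n/s_n-(w-J_1w),\,u_n^+-J_1w\big\rangle\ \longrightarrow\ -\|w-J_1w\|^2.
\end{aligned}$$

The limits hold because $A_nw\to w-Tw$, so each inner product pairs a strongly convergent sequence with a weakly convergent one. Hence $Tw=w=J_1w$, that is, $w\in S$. □

## 3. Weak Convergence Theorem

**Theorem 3.1.** *Assume (A1)–(A4) and (B1)–(B3). Starting from $x_1\in C$, define $z_n\in C$ and $x_{n+1}$ by*

$$\begin{gathered}
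f(z_n,y)+\frac1{r_n}\langle y-z_n,z_n-x_n\rangle\ge0,\quad\forall y\in C,\\
x_{n+1}=\alpha_nz_n+(1-\alpha_n)T_nz_n.
\end{gathered} \tag{3.1}$$

*Then $x_n\rightharpoonup w$ and $z_n\rightharpoonup w$ for some $w\in F(T)\cap\mathrm{EP}(f)$.*

*Proof.* In Lemma 2.2 take $u_n=z_n$ and $s_n=r_{n+1}$, so that $v_n=x_{n+1}$ and $u_n^+=z_{n+1}$. For each $p\in S$, part (1) shows that $\|z_n-p\|$ is nonincreasing, hence convergent. Therefore $\{z_n\}$ is bounded, $d_n\to0$, and $x_{n+1}-z_{n+1}\to0$. By part (2), all weak cluster points of $\{z_n\}$ lie in $S$.

If $w$ and $w'$ are two of them, then

$$2\langle z_n,w-w'\rangle=\|z_n-w'\|^2-\|z_n-w\|^2+\|w\|^2-\|w'\|^2$$

converges. Its limit equals both $2\langle w,w-w'\rangle$ and $2\langle w',w-w'\rangle$, so $w=w'$. Thus $z_n\rightharpoonup w$, and also $x_n\rightharpoonup w$. □

## 4. Strong Convergence Theorem

**Theorem 4.1.** *Assume (A1)–(A4) and (B1)–(B3). Starting from $x_0\in H$, $C_1=C$, and $x_1=P_Cx_0$, define*

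$$\begin{gathered}
y_n=\alpha_nx_n+(1-\alpha_n)T_nx_n,\\
z_n\in C,\qquad f(z_n,y)+\frac1{r_n}\langle y-z_n,z_n-y_n\rangle\ge0,\quad\forall y\in C,\\
C_{n+1}=\{v\in C_n:\|z_n-v\|\le\|x_n-v\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0.
\end{gathered} \tag{4.1}$$

*Then the sequences are well defined, and $x_n\to P_{F(T)\cap\mathrm{EP}(f)}x_0$.*

*Proof.* In Lemma 2.2 take $u_n=x_n$ and $s_n=r_n$, so that $v_n=y_n$ and $u_n^+=z_n$. After squaring, the inequality defining $C_{n+1}$ is affine in $v$, and by part (1) every $v\in S$ satisfies it. By induction, each $C_n$ is closed, convex, and contains $S$. So the iteration is well defined, and (2.1) gives

$$\|q-x_n\|^2\le\|q-x_0\|^2-\|x_n-x_0\|^2,\quad\forall q\in C_n. \tag{4.2}$$

Taking $q\in S$ shows that $\|x_n-x_0\|$ is bounded. Taking $q=x_m$ with $m\ge n$ shows first that it is nondecreasing, and then that $\{x_n\}$ is a Cauchy sequence.

The limit $w$ lies in every $C_{n+1}$, so $\|z_n-w\|\le\|x_n-w\|\to0$. Hence $d_n\to0$, and $w\in S$ by part (2). Finally, letting $n\to\infty$ in (4.2) yields

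$$\|w-x_0\|^2+\|q-w\|^2\le\|q-x_0\|^2,\quad\forall q\in S.$$

Thus $w$ is the unique point of $S$ nearest to $x_0$. □

Formula (4.1) of [5] has $v\in C$ where ours has $v\in C_n$. The proof there uses $C_{n+1}\subset C_n$ to obtain its (4.7) and (4.8), so the nested sets are the intended ones. The following example shows that the correction is necessary.

**Example 4.2.** Let $H=\mathbb R$, $C=[0,1]$, $f=0$, $r_n=1$, $\alpha_n=1/2$, and $x_0=1$. Put $T_nx=\min\{x,\varepsilon_n\}$, where $\varepsilon_n=0$ for odd $n$ and $\varepsilon_n=n^{-2}$ for even $n$. All hypotheses of [5, Theorem 4.1] hold, including (1.3), with $\kappa=0$, $T=0$, and $S=\{0\}$. With $v\in C$ in the definition of $C_{n+1}$, the iteration becomes

$$x_{n+1}=\begin{cases}1,&x_n\le\varepsilon_n,\\ (3x_n+\varepsilon_n)/4,&x_n>\varepsilon_n.\end{cases}$$

Suppose that $x_n\to0$. Then the second case occurs for all large $n$. From then on $x_n$ decreases and is multiplied by $3/4$ at each odd step, so $x_n=O((3/4)^{n/2})$. This contradicts $x_n>n^{-2}$ for large even $n$. Hence $\{x_n\}$ does not converge to $P_Sx_0=0$.
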